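# Pricing Container Graphs When Restarts Are Not Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posted price auction for cloud containers must find a cheap schedule for a job's container graph before its deadline. The existing model lets a container stop and resume at no cost. We ask how well a container graph can be priced when every start is charged. Slot prices are fixed, and a job's own containers do not compete for capacity. For arbitrary graphs and time-independent start charges, one minimum cut gives a 3/2-approximation, which also exceeds the optimum by at most one start charge per container. If a container's charge varies over time by a factor Λ, the ratio is 1+Λ/2. Under the Unique Games Conjecture, every smaller constant ratio is NP-hard to attain. We also study warm-up slots and quotas on suspensions. For small jobs with bounded values, we obtain a polynomial-time batch auction that is truthful in the bidding price and has a logarithmic competitive ratio.

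## I. Introduction

In the container auction of Ma, Zhou and Li [1], a bid describes a directed acyclic graph of sub-tasks and a deadline. The provider posts a price for each resource in each slot, searches for the cheapest schedule of the graph, and offers it at that cost. Because containers launch quickly, a sub-task may be suspended and resumed without limit or charge.

A quick launch still loads an image and restores state. *How well can a container graph be priced if each start has to be paid for?*

The two extremes are easy. If suspension is forbidden, the cheapest schedule is a minimum cut [2]. If it is free, the same method applies after splitting each container into a chain of unit tasks. In between, a container with a wider time window may save a whole start, so containers compete for slack whose benefit comes in indivisible amounts. The discrete time-cost tradeoff problem has this structure, and it admits no constant-factor approximation under the Unique Games Conjecture (UGC) unless P = NP [3].

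Our answer has two parts. ***First***, start charges do allow a constant factor, and we determine it. ***Second***, the factor depends on how a start is billed. Table I lists the results, with M the number of containers.

**Table I. Approximability of the cheapest schedule**

| Rule for starts | Polynomial-time ratio | NP-hard under UGC |
|---|---|---|
| Flat charge per container | 3/2 | any smaller constant |
| Charge varying over time by a factor Λ | 1+Λ/2 | any smaller constant |
| δ warm-up slots at posted prices | 1+δ | any smaller constant |
| At most p ≥ 2 runs per container | O(p log 2M), using p+1 runs | any constant, using p runs |

The first two rows are the main result. We tabulate the cost of a container as a function of its time window. A minimum cut can choose all windows if these tables satisfy the Monge inequality, which the true tables violate. We show that their linear relaxations satisfy it exactly and are within one start charge of the truth. Combining the relaxation with the cost of uninterrupted execution then confines the error to containers that already cost at least two starts.

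Sec. II reviews earlier work and Sec. III gives the model. Secs. IV and V present and analyze the algorithms. Sec. VI proves the lower bounds, and Sec. VII concludes.

## II. Related Work

Ma *et al.* [1] price service chains by dynamic programming and general graphs by exponential search. Their NP-hardness proof packs the containers of one job into a slot of limited capacity. That difficulty is absent for small jobs, and our lower bounds do not use it.

The closest algorithmic work is that of Möhring *et al.* [2], who treat uninterrupted tasks with start-time dependent costs by minimum cuts. Applied to unit tasks with the flat charges ignored, it guarantees a ratio equal to the longest container duration. For the discrete time-cost tradeoff problem, Daboul *et al.* [4] obtain a ratio of half the depth of the graph. Our lower bounds use Svensson's theorem on vertex deletion and follow his idea of transferring it to project scheduling [3].

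Lechowicz *et al.* [5] study a single task that pays to pause and resume under prices revealed online. Chen *et al.* [6] study preemptive jobs with precedence constraints and time-varying costs on one server. We know of no earlier constant-factor guarantee for general task graphs with both slot prices and start charges.

We use several classic tools: the cut representation of Monge tables [7], lattice uncrossing [8], level-set decomposition [9], patching of two Lagrangian optima as in [10], and exponential posted prices [11].

## III. The Container Model with Start Charges

**The pricing problem.** Number the slots between a job's release and its deadline by $[T]=\{1,\dots,T\}$. The job is a directed acyclic graph on $M$ containers. Container $m$ needs $N_m\ge1$ slots and pays $c_m(t)\ge0$ for slot $t$.

A *schedule* gives each container a set $A_m\subseteq[T]$ of size $N_m$, with $\max A_m<\min A_{m'}$ for every arc $mm'$. A longest-path computation decides whether a schedule exists, and we assume that one does.

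A *run* is a maximal interval of $A_m$. A run that begins at $t$ is charged $\lambda_m(t)$, where
$$0\le\ell_m\le\lambda_m(t)\le\Lambda\ell_m .$$
Charges are *flat* when $\Lambda=1$. They may still differ between containers. Identify sets with indicator vectors, write $x_+=\max(x,0)$, and for $y\in[0,1]^T$ with $y_0=0$ put
$$g_m(y)=\sum_t c_m(t)\,y_t+\sum_t\lambda_m(t)\,(y_t-y_{t-1})_+ .$$
We minimize $\sum_m g_m(A_m)$ and call the optimum OPT. All data are rational and listed slot by slot.

We also consider two rules that replace the charges.

- *Warm-up $\delta\ge1$.* A container works in $N_m$ slots, and working in slot $t$ requires occupying $t-\delta,\dots,t$. Prices and precedence apply to the occupied slots.
- *Quota $p$.* Each container has at most $p$ runs.

**The auction.** As in [1], there are $R$ resource types, bids are grouped into batches, and a job is released at the end of its batch. We add a start-up budget for the whole horizon, such as an allowance of image traffic. Each start of a container uses a fixed, container-specific amount of it. Over a horizon of $T$ slots there are thus $RT+1$ *items*: the resource-slot pairs and the budget. Let $e_j(S)$ be the fraction of item $j$ used by schedule $S$.

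Social welfare is the sum of the accepted values $B_i$. Values and bids lie in a known range $[B_{\min},B_{\max}]$ with $B_{\min}>0$. For the auction only, we assume *small jobs*: for a known $\eta\in(0,1]$, every schedule of every job satisfies
$$e_j(S)\in\{0\}\cup[\eta,1/\alpha],\qquad 
\alpha=1+\Big\lceil\log_2\frac{(RT+1)B_{\max}}{\eta B_{\min}}\Big\rceil. \tag{1}$$

## IV. Batch Auction Algorithm with Start Charges

### A. The Batch Algorithm

The auction keeps a price $\kappa_j$ for the whole of item $j$. The cost $\sum_j\kappa_je_j(S)$ of a schedule is then a pricing objective with flat charges.

> **Algorithm 1: $A_{batch}$**
> 1. Set $\kappa_j=B_{\min}/(RT+1)$ for every item.
> 2. At the end of each batch, take its users $i$ in order of arrival:
>    - Compute a schedule $S_i$ with Algorithm 2, and let $P_i=\sum_j\kappa_je_j(S_i)$.
>    - If $B_i\ge P_i$, accept, charge $P_i$, and multiply each $\kappa_j$ by $1+\alpha e_j(S_i)$. Otherwise reject.

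Unlike [1], we do not sort a batch by bid per unit of cost, since a user's position, and hence its price, would then depend on its bid.

### B. The Scheduling Sub-algorithm

Fix a container and drop the index $m$. For $1\le a\le b\le T'=T-N+1$, define the *window* $W(a,b)=\{a,\dots,b+N-1\}$. We use three tables.

| Table | Minimum of $g$ over |
|---|---|
| $F(a,b)$ | sets of $N$ slots in $W(a,b)$ |
| $U(a,b)$ | intervals of $N$ slots in $W(a,b)$ |
| $L(a,b)$ | $y\in[0,1]^T$ supported in $W(a,b)$ with $\sum_ty_t=N$ |

Clearly $L\le F\le U$. Windows are *compatible* if $b_m+N_m\le a_{m'}$ for every arc $mm'$. Then OPT is the minimum of $\sum_mF_m(a_m,b_m)$ over compatible windows.

**Definition 1.** A table $H$ is *Monge* if it does not increase when the window grows, and
$$H(a,b)+H(a',b')\le H(a,b')+H(a',b)\qquad\text{for all }a<a'\le b<b'. \tag{2}$$

The following lemma is standard [2], [7]. We include its proof because our tables are triangular.

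**Lemma 1.** *Given Monge tables $H_m$, one minimum cut in a network with $O(MT)$ nodes finds compatible windows minimizing $\sum_mH_m(a_m,b_m)$.*

*Proof:* For $2\le i\le j<T'$, inequality (2) gives
$$w_{ij}=H(i-1,j+1)+H(i,j)-H(i-1,j)-H(i,j+1)\ge0.$$
Telescoping yields
$$H(a,b)=H(a,T')+H(1,b)-H(1,T')+\sum_{i=2}^{a}\sum_{j=b}^{T'-1}w_{ij}.$$
Introduce Boolean variables $X_i=[a\ge i]$ and $Y_i=[b\ge i]$, fixed to 1 for $i=1$ and to 0 for $i>T'$. The first three terms are affine in these variables. The double sum equals $\sum w_{ij}X_i(1-Y_{j+1})$.

All constraints are implications: $X_{i+1}\Rightarrow X_i$, $Y_{i+1}\Rightarrow Y_i$, $X_i\Rightarrow Y_i$, and $Y^m_i\Rightarrow X^{m'}_{i+N_m}$ for each arc $mm'$. Make each variable a node, with value 1 meaning the source side. Implications become arcs of infinite capacity, products become arcs of capacity $w_{ij}$, and linear terms become arcs at the source or sink. ∎

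> **Algorithm 2: $A_{sub}$**
> 1. For each container compute
> $$H=\min\{U,\,(2+\Lambda)\ell\}+(L-2\ell)_+ . \tag{3}$$
> 2. Find compatible windows minimizing $\sum_mH_m$ by Lemma 1.
> 3. Give each container a cheapest set of $N_m$ slots in its window.

Each entry of $L$ is a linear program, and $U$ is found by enumeration. Step 3 is a dynamic program over the current slot, the work done, and whether the container is running. Lemma 5 below shows that $H$ is Monge, so both algorithms run in polynomial time.

## V. Analysis of the Mechanism

### A. Truthfulness and Feasibility

**Theorem 1.** *Under (1), $A_{batch}$ is truthful in the bidding price and respects all capacities.*

*Proof:* The offer $(S_i,P_i)$ does not depend on $B_i$, and the user wins exactly when $B_i\ge P_i$. This gives truthfulness.

Let $w_j$ be the allocated fraction of item $j$. Since $1+x\ge2^x$ on $[0,1]$, we have $\kappa_j\ge2^{\alpha w_j}B_{\min}/(RT+1)$. If $w_j>1-1/\alpha$, any schedule that uses $j$ costs at least $\eta\kappa_j>B_{\max}$ and is rejected. Otherwise it fits in item $j$ by (1). ∎

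### B. Approximation Ratio of the Sub-algorithm

**Lemma 2.** *For every constant $x$, the table $\min\{U,x\}$ is Monge. If $H$ is Monge, so is $(H-x)_+$.*

*Proof:* Monotonicity is clear in both cases. The value $U(a,b)$ is a minimum over start times in $[a,b]$, and $[a,b']=[a,b]\cup[a',b']$. So for $\min\{U,x\}$, the entry at $(a,b')$ equals the smaller term on the left of (2). The entry at $(a',b)$ is at least the larger term.

For the second claim, write (2) as $h_1+h_2\le h_0+h_3$, where $h_0=H(a,b')\le h_1,h_2$. The function $\psi(h)=(h-x)_+$ is convex and nondecreasing, so
$$\psi(h_1)-\psi(h_0)\le\psi(h_2+h_1-h_0)-\psi(h_2)\le\psi(h_3)-\psi(h_2).\qquad∎$$

The next lemma is the central step. Exchanging the tails of two execution patterns can create a new start. We avoid this by making two different exchanges at one suitable slot and averaging them.

**Lemma 3.** *The table $L$ is Monge, for arbitrary nonnegative charges $\lambda(t)$.*

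*Proof:* Monotonicity is clear. Let $y$ be optimal for the wide window $W(a,b')$, and let $z$ be optimal for the narrow window $W(a',b)$. Inside the narrow window, $z$ has mass $N$ and $y$ has mass at most $N$. Hence some slot $\tau$ of that window has $z_\tau\ge y_\tau$.

Let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. Define four vectors:

| | $u$ | $\bar u$ | $v$ | $\bar v$ |
|---|---|---|---|---|
| for $t\le\tau$ | $y\vee z$ | $y\wedge z$ | $y$ | $z$ |
| for $t\ge\tau$ | $z$ | $y$ | $y\wedge z$ | $y\vee z$ |

The two rows agree at $\tau$ because $z_\tau\ge y_\tau$. We have $u+\bar u=v+\bar v=y+z$. The vectors $u,v$ are supported in $W(a,b)$, and $\bar u,\bar v$ are supported in $W(a',b')$.

Every pair of adjacent slots lies wholly within one row. On that pair, $\{u,\bar u\}$ is either $\{y,z\}$ or $\{y\vee z,y\wedge z\}$, and the same holds for $\{v,\bar v\}$. A convex function of a difference is submodular, so
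$$(s\vee s'-r\vee r')_++(s\wedge s'-r\wedge r')_+\le(s-r)_++(s'-r')_+ .$$
Summing over adjacent pairs, with the linear terms unchanged, gives
$$g(u)+g(\bar u)\le g(y)+g(z),\qquad g(v)+g(\bar v)\le g(y)+g(z).$$

Since $u\ge z$ and $v\le y$, the mass of $u$ is at least $N$ and that of $v$ is at most $N$. Some convex combination $x$ of $u,v$ therefore has mass $N$. The same combination $\bar x$ of $\bar u,\bar v$ equals $y+z-x$, so it also has mass $N$. By convexity of $g$,
$$L(a,b)+L(a',b')\le g(x)+g(\bar x)\le g(y)+g(z).\qquad∎$$

**Lemma 4.** *$F\le L+\max_t\lambda(t)$.*

*Proof:* Fix a window $W$ and an optimal $y$ for $L$. By linear programming duality, there is a number $\mu$ such that
$$g^\mu(x)=g(x)-\mu\Big(\sum_tx_t-N\Big)$$
has minimum $L$ over all $x\in[0,1]^T$ supported in $W$. Moreover,
$$L=g^\mu(y)=\int_0^1g^\mu(\{t:y_t>s\})\,ds .$$
So almost every level set of $y$ attains this minimum. The level sets are nested and have average size $N$. Hence there are minimizers $A\subseteq B$ with $|A|\le N\le|B|$.

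For $0\le t\le T$, let $X_t$ follow $B$ through slot $t$ and $A$ afterwards. Let $\bar X_t$ follow $A$ through slot $t$ and $B$ afterwards. The size of $X_t$ moves from $|A|$ to $|B|$ in steps of at most one, so we can fix $t$ with $|X_t|=N$.

The sums $g^\mu(X_t)+g^\mu(\bar X_t)$ and $g^\mu(A)+g^\mu(B)$ differ only in the starts at slot $t+1$. If $X_t$ starts a run there, so does $A$, because $A\subseteq B$. The set $\bar X_t$ adds at most one start. Thus
$$g^\mu(X_t)+g^\mu(\bar X_t)\le2L+\max\lambda .$$
Now use $g^\mu(\bar X_t)\ge L$ and $g^\mu(X_t)=g(X_t)\ge F$. ∎

**Lemma 5.** *The table $H$ in (3) is Monge, and*
$$F\le H\le\min\{(1+\Lambda/2)F,\;F+\Lambda\ell\}.$$

*Proof:* By Lemmas 2 and 3, $H$ is a sum of Monge tables.

If $U\le(2+\Lambda)\ell$, then $H\ge U\ge F$. Otherwise $H\ge L+\Lambda\ell\ge F$ by Lemma 4.

If $F<2\ell$, an optimal set has only one run. Then $U=F$ and $L<2\ell$, so $H=F$. If $F\ge2\ell$, then
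$$H\le(2+\Lambda)\ell+F-2\ell=F+\Lambda\ell\le(1+\Lambda/2)F.\qquad∎$$

**Theorem 2.** *For every container graph, $A_{sub}$ returns in polynomial time a schedule of cost at most*
$$\min\Big\{(1+\Lambda/2)\,\mathrm{OPT},\ \ \mathrm{OPT}+\Lambda\sum_m\ell_m\Big\}.$$
*For flat charges it is a 3/2-approximation.*

*Proof:* The output costs $\sum_mF_m\le\sum_mH_m$ at the chosen windows. This is at most $\sum_mH_m$ at the windows of an optimal schedule. Apply the upper bounds of Lemma 5 to those windows. ∎

### C. Competitive Ratio of the Batch Algorithm

We compare with the offline optimum under the same release times and capacities.

**Theorem 3.** *Under (1), $A_{batch}$ is $(3\alpha+5)/2$-competitive in social welfare.*

*Proof:* Let $V$ be the welfare obtained and $\kappa^*$ the final prices. The first user is accepted, since its schedule costs at most $B_{\min}$. Accepting user $i$ raises $\sum_j\kappa_j$ by $\alpha P_i\le\alpha B_i$. Therefore
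$$\sum_j\kappa_j^*\le B_{\min}+\alpha V\le(1+\alpha)V.$$
Suppose that user $i$ is rejected but the optimum serves it with schedule $S_i^*$. Prices only rise, so Theorem 2 gives $B_i<P_i\le\frac32\sum_j\kappa_j^*e_j(S_i^*)$. The optimum uses at most the whole of each item, so these values sum to at most $\frac32(1+\alpha)V$. Its other users contribute at most $V$. ∎

With an exact pricing oracle, the same argument would give $\alpha+2$.

### D. Warm-up Slots and Quotas

**Theorem 4.** *(a) Pricing with warm-up $\delta$ has a polynomial-time $(1+\delta)$-approximation.*

*(b) Let OPT be the optimum under quota $p$. In polynomial time one can find a schedule with at most $p+1$ runs per container and cost $O(p\log 2M)\cdot\mathrm{OPT}$.*

*Proof:* (a) Bill each working slot $t$ for all of $t-\delta,\dots,t$. Every occupied slot is then billed between 1 and $1+\delta$ times, so it suffices to minimize the new bill exactly. Use windows of minimum length $N+\delta$. After shifting time by $\delta$, the table of the new bill is a table $F$ with zero charges. It equals $L$ by Lemma 4 and is Monge by Lemma 3. Apply Lemma 1 with $N+\delta$ in place of $N$.

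(b) Let $L^\lambda$ be the table $L$ under an artificial flat charge $\lambda>0$, and put $D^\lambda=(L^\lambda-p\lambda)_+$. This table is Monge by Lemmas 2 and 3. It has two further properties.

- It is at most the slot cost of any $N$-set in the window with at most $p$ runs.
- If $D^\lambda<\lambda$, then Lemma 4 shows that the cheapest $N$-set costs less than $(p+2)\lambda$, charges included. That set has at most $p+1$ runs and slot cost below $(p+1)\lambda$.

Suppose we have a guess $\Omega>0$ with $\Omega\ge\mathrm{OPT}$. Let $J=O(\log2M)$ be the least nonnegative integer with $2^J>M(J+1)$, and set $\lambda_j=2^j\Omega/M$. Apply Lemma 1 to $H_m=\sum_{j=0}^JD_m^{\lambda_j}$. The chosen windows satisfy
$$\sum_mH_m\le(J+1)\,\mathrm{OPT}<\lambda_J .$$
So each container has a least $j$ with $D_m^{\lambda_j}<\lambda_j$, and we give it the corresponding set. Either $\lambda_j=\Omega/M$, or $\lambda_j=2\lambda_{j-1}\le2H_m$. The total slot cost is therefore less than
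$$(p+1)\big(\Omega+2(J+1)\,\mathrm{OPT}\big).$$
Scale the costs to integers. Try $\Omega=1/(p+1)$ and the powers $1,2,4,\dots$ up to $2\sum_{m,t}c_m(t)$, and keep the cheapest schedule found. If $\mathrm{OPT}=0$, the first guess gives cost below 1, hence 0. Otherwise some guess lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. ∎

## VI. Lower Bounds

We use the following consequence of Svensson's theorem [3, Theorem 1.1]. Assume UGC, and fix an integer $k\ge2$ and $\varepsilon\in(0,1)$. For an $n$-vertex directed acyclic graph, it is NP-hard to distinguish these cases:

- **Yes:** some set of at most $(1/k+\varepsilon)n$ vertices meets every path on $k$ vertices.
- **No:** every set of at least $\varepsilon n$ vertices contains a path on $k$ vertices.

**Theorem 5.** *Assume UGC. Approximating the pricing problem is NP-hard within*

*(a) any constant below $1+\Lambda/2$, for each fixed rational $\Lambda\ge1$;*

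*(b) any constant below $1+\delta$, for each fixed warm-up $\delta\ge1$;*

*(c) any constant, for each fixed quota $p\ge2$.*

*This holds even when all containers face the same slot prices and start charges.*

*Proof:* One construction serves all three cases. Put $p=2$ in (a) and (b), where it only counts blocks. Put $\delta=0$ in (a) and (c). Define three costs:

| Case | $f_0$ | $f_1$ | $f_2$ |
|---|---|---|---|
| (a) | $2$ | $2+\Lambda$ | $2+\Lambda$ |
| (b) | $0$ | $1+\delta$ | $k+\delta$ |
| (c) | $0$ | $1$ | $1$ |

*The zone.* A zone has $p$ long blocks of $2k-1+\delta$ slots each. One short block of $k+\delta$ slots comes after the first long block. Consecutive blocks are separated by a single *wall* slot of price $f_1$. All other prices are zero, except that in (b) each slot of the short block costs 1. In (a), a start costs $\Lambda$ in the short block and 1 elsewhere.

A *main container* needs $N=p(2k-1)-(k-2)$ units of work. Without walls, a long block supplies $2k-1$ units and the short block supplies $k$. Let $f(x,z)$ be the least cost of a main container in the zone with its first $x$ and last $z$ slots removed, or $\infty$ if it does not fit. We need three facts.

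1. **If $x+z\le k-2$, then $f(x,z)\le f_0$.** The long blocks alone supply $N$ units, with one run in each.

2. **If $x+z\ge k-1$, then $f(x,z)\ge f_1$.** This is clear if a wall is occupied. Otherwise the long blocks supply fewer than $N$ units, so the container works in the short block. It also works in every long block, since omitting one leaves at most $(p-1)(2k-1)+k=N-1$ units. In (a), its starts cost at least $2+\Lambda$. In (b), it occupies at least $1+\delta$ slots of the short block. In (c), it would exceed the quota.

3. **$f(k-1,k-1)\le f_2$.** The remaining parts of all blocks supply exactly $N$ units. In (c), join the first two runs across their wall and drop the first slot.

*The instance.* Number the vertices of the given graph in topological order. Lay out one zone per vertex in this order, with $\delta+1$ free slots before the first zone, between consecutive zones, and after the last. Each vertex receives $K$ main containers, with $K$ chosen below.

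A *spacer of length $s$* is a container with $s-\delta$ units of work. It occupies at least $s$ slots and fits in any $s$ consecutive slots. We add the following spacers.

- For each vertex $v$, one spacer precedes all its main containers. Its length is the number of slots before zone $v$.
- For each vertex $v$, one spacer follows all its main containers. Its length is the number of slots after zone $v$.
- For each arc $uv$, one spacer follows the main containers of $u$ and precedes those of $v$. Its length is $k-1$ plus the number of slots between the two zones.

An uninterrupted spacer costs at most $f_1(T+1)$. Let $E$ be this quantity times the number of spacers, and set $K=\lceil E/\varepsilon\rceil$. The instance has polynomial size.

*Yes case.* Let $X$ be the promised vertex set. For $v\notin X$, let $d(v)\in[k-1]$ be the largest number of vertices on a path that ends at $v$ and avoids $X$. Set
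$$(x_v,z_v)=\begin{cases}(d(v)-1,\;k-1-d(v)),&v\notin X,\\ (k-1,\;k-1),&v\in X.\end{cases}$$
Every arc $uv$ has $z_u+x_v\ge k-1$. Schedule the main containers of $v$ in its zone trimmed by $(x_v,z_v)$. All spacers then fit without interruption. By facts 1 and 3,
$$\mathrm{OPT}\le Kn\big(f_0+(1/k+\varepsilon)f_2+\varepsilon\big). \tag{4}$$
Taking $X$ to be all vertices shows that the instance is feasible for every input graph.

*No case.* In any schedule, the spacers confine each main container to its zone. Let $x$ and $z$ count the zone slots before its first and after its last occupied slot. For every arc $uv$ and any choice of main containers of $u$ and $v$, the arc's spacer forces $z_u+x_v\ge k-1$.

Call a vertex *cheap* if one of its main containers has $x+z\le k-2$. Choosing such a container at each vertex of a path on $k$ cheap vertices would give
$$(k-1)^2\le\sum(x+z)\le k(k-2),$$
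which is false. Fewer than $\varepsilon n$ vertices are therefore cheap. By fact 2,
$$\mathrm{OPT}\ge Kn(1-\varepsilon)f_1. \tag{5}$$

As $\varepsilon\to0$, the ratio of (5) to (4) tends to $f_1/(f_0+f_2/k)$. As $k\to\infty$, this tends to $1+\Lambda/2$ in (a), to $1+\delta$ in (b), and to infinity in (c). ∎

A proof of UGC has been announced in [12]. Granting it, Theorem 5 holds without that hypothesis. None of our algorithms depends on it.

## VII. Conclusion

With flat start charges, an arbitrary container graph can be priced within a factor 3/2 by one minimum cut. Under UGC this is the best constant unless P = NP. Limiting each container to a single suspension is much harder than charging for suspensions, since it rules out every constant factor under the same assumptions.

Our lower bounds concern the pricing problem, and we do not claim that the auction's competitive ratio is optimal. Three questions remain: (i) whether $p+1$ runs allow a constant factor against quota $p$; (ii) how well graphs can be priced when a suspended container may stay in memory for a reduced rent; and (iii) what the threshold is when start charges and warm-up slots are combined.
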